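\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Extremal bipartitions of fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest and the largest von Neumann entropy of a pure Gaussian state of $N$ fermionic modes over all bipartitions of given sizes. For a Haar-random Gaussian state and a positive limiting subsystem fraction, both lie at distance $(P+o(1))\sqrt N$ from the mean, where $P$ is the ground state energy of an explicit mixed $p$-spin glass. For equal subsystems, $P$ is given by the Parisi formula. We also show that no choice of Gaussian state avoids weak cuts. For large even $N$, every pure Gaussian state has an equal bipartition whose entropy is below the Page value $N(\ln2-1/2)$ by at least $c(N/\ln N)^{1/3}$. The bound improves to order $\sqrt{N/\ln N}$ when the entries of the covariance matrix are $O(N^{-1/2})$.
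\end{abstract}

\section{Introduction}\label{sec:intro}
The entanglement of a many-body state depends on where the system is cut. A state meant to serve as a multipartite resource should be highly entangled across every cut, so its quality is set by the weakest one. For Haar-random states of $N$ qubits this distinction hardly matters: concentration of measure gives all equal bipartitions the same entropy up to $o(1)$~\cite{HLW}. Fermionic Gaussian states, which describe free fermions and matchgate circuits, have only $O(N^2)$ parameters to serve exponentially many cuts. We show that they behave differently.

One fixed cut of a random Gaussian state is well understood. Bianchi, Hackl and Kieburg~\cite{BHK} found the mean entropy and its limiting variance. Huang and Wei~\cite{HW} computed two second-order statistics exactly for equal subsystems, the entropy variance and the mean entanglement capacity, and later treated general dimensions~\cite{HW2,HW3}. The leading term of the mean also describes eigenstates of random quadratic Hamiltonians~\cite{LRV}, and Kunisky~\cite{Kun} proved a related universality for random principal submatrices of incoherent projections. These results concern a fixed or a typical cut. The conflict between different cuts has been studied under the name of frustration, for qubits~\cite{Fac1} and for bosonic Gaussian states~\cite{Fac2}. We are not aware of earlier results on the distance between the extremal cuts of a fermionic Gaussian state and the Page curve.

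The setting is as follows. A pure Gaussian state of $N$ modes is specified by its covariance matrix $\Omega$, a real antisymmetric orthogonal matrix of size $2N$ with two rows and columns for each mode. Let $A\subset\{1,\dots,N\}$ have $m$ elements, with $m\le n=N-m$. The principal submatrix $\Omega_A$ has eigenvalues $\pm\imath x_1,\dots,\pm\imath x_m$, where $x_i\in[0,1]$. The entropy across the cut is
\begin{equation}\label{eq:S}
S(A)=-\sum_{i=1}^m\left(\frac{1-x_i}{2}\ln\frac{1-x_i}{2}+\frac{1+x_i}{2}\ln\frac{1+x_i}{2}\right).
\end{equation}
The state is Haar-random if $\Omega=U\Omega_0U^{T}$, with $\Omega_0$ fixed and $U$ uniform on $\mathrm{SO}(2N)$. Using $\mathrm{O}(2N)$ instead gives the same joint law of the entropies, since reversing the sign of one coordinate changes none of them. Put $f=m/N$. Then~\cite{BHK}
\begin{equation}\label{eq:mean}
\E[S]=N\big((\ln2-1)f-(1-f)\ln(1-f)\big)+O(1).
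\end{equation}
For $m=n$ the leading term is the Page value $N(\ln2-1/2)$. In this case the formulas of~\cite{HW} for the variance and for the capacity $C=\sum_i\frac{1-x_i^2}{4}\ln^2\frac{1+x_i}{1-x_i}$ give
\begin{equation}\label{eq:second}
\mathbb V[S]\to\frac38-\frac{\ln2}{2},\qquad \frac{\E[C]}{N}\to\frac{\pi^2-8}{16}.
\end{equation}

Our first result treats the cut as a spin configuration and the entropy as its energy. Let $D_A\in\mathbb R^N$ have the entry $1$ on $A$ and the entry $-\rho$ elsewhere, where $\rho=m/n$. The overlap of two $m$-element sets is $R(A,B)=D_A\cdot D_B/N$. Define
\begin{equation}\label{eq:xi}
\gamma_p=\frac1{2p}\left(\frac{1-f}{p-1}-\frac{f}{p+1}\right),\qquad
\xi_f(q)=\sum_{p=2,4,\dots}2p\,\gamma_p^2\,q^p .
\end{equation}
Let $\mathcal G(A)$ be the centered Gaussian process with covariance $\xi_f(R(A,B))$. Then $\sqrt N\mathcal G$ is a mixed $p$-spin Hamiltonian at fixed magnetization, and its ground state energy per spin is
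\[
P(N,m)=\frac1{\sqrt N}\,\E\max_{|A|=m}\mathcal G(A).
\]
For a polynomial $\xi$ with nonnegative coefficients and no terms of degree below two, the zero-temperature Parisi value is
\begin{equation}\label{eq:parisi}
\mathcal P(\xi)=\inf_\zeta\left(\Phi_\zeta(0,0)-\frac12\int_0^1q\,\xi''(q)\zeta(q)\dd q\right).
\end{equation}
Here $\zeta$ runs over the nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$, and $\Phi_\zeta$ solves
\[
\partial_q\Phi=-\tfrac12\xi''(q)\big(\partial_x^2\Phi+\zeta(q)(\partial_x\Phi)^2\big),\qquad\Phi(1,x)=|x|.
\]

\begin{proposition}\label{prop1}
Let the state be Haar-random, and let $N\to\infty$ with $m\le N/2$ and $m/N\to f_*\in(0,1/2]$. Then $P(N,m)$ converges to a number $P(f_*)>0$, and in probability
\begin{equation}\label{eq:prop1}
\frac{\E[S]-\min_{|A|=m}S(A)}{\sqrt N}\to P(f_*),\qquad
\frac{\max_{|A|=m}S(A)-\E[S]}{\sqrt N}\to P(f_*).
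\end{equation}
Moreover $P(1/2)=\lim_{K\to\infty}\mathcal P(\xi^{(K)})$, where $\xi^{(K)}$ is the Taylor polynomial of degree $K$ of
\begin{equation}\label{eq:xihalf}
\xi_{1/2}(q)=\sum_{p=2,4,\dots}\frac{q^p}{2p(p^2-1)^2}=\frac{q^2}{36}+\frac{q^4}{1800}+\cdots .
\end{equation}
\end{proposition}

Proposition~\ref{prop1} is proved in section~\ref{sec:random}. It places the two statistics of~\cite{HW} in a single function. Indeed, summing the series~\eqref{eq:xihalf} and comparing with~\eqref{eq:second} gives
\[
\xi_{1/2}(1)=\lim\mathbb V[S],\qquad \xi_{1/2}'(1)=\lim\frac{\E[C]}{2N}.
\]
The first term of~\eqref{eq:xihalf} is the Sherrington--Kirkpatrick model, whose ground state energy has the numerical value $P_{\mathrm{SK}}\approx0.763$. That term bounds the constant from below, and the capacity bounds it from above:
\begin{equation}\label{eq:numbers}
0.180\approx\frac{P_{\mathrm{SK}}}{\sqrt{18}}\le P(1/2)\le\sqrt{\frac{\pi^2-8}{16\pi}}\approx0.193 .
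\end{equation}

One might hope to remove the weak cuts by designing the state. For example, suppose that the off-diagonal $2\times2$ blocks of $\Omega$ all have the same Frobenius norm and the diagonal blocks vanish. Then $\sum_ix_i^2$ is the same for all equal bipartitions, and the Sherrington--Kirkpatrick term disappears. Our second result shows that no design succeeds.

\begin{proposition}\label{prop2}
There are absolute constants $c>0$ and $N_0$ such that, for even $N\ge N_0$, every pure Gaussian state of $N$ modes satisfies
\begin{equation}\label{eq:prop2}
\min_{|A|=N/2}S(A)\le N\left(\ln2-\frac12\right)-c\,\max\left\{\left(\frac N{\ln N}\right)^{1/3},\ \frac1{\omega\sqrt{\ln N}}\right\},
\end{equation}
where $\omega=\max_{a,b}|\Omega_{ab}|$.
\end{proposition}

The proof is in section~\ref{sec:all}. Together with~\eqref{eq:mean}, the two propositions locate the largest entropy that a pure Gaussian state can have across all equal bipartitions at once:
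\begin{equation}\label{eq:maxmin}
c\left(\frac N{\ln N}\right)^{1/3}\le N\left(\ln2-\frac12\right)-\max_\Omega\min_{|A|=N/2}S(A)\le\big(P(1/2)+o(1)\big)\sqrt N .
\end{equation}
Thus random states are optimal to leading order, and a polynomially growing loss is unavoidable. For states with $\omega=O(N^{-1/2})$, the loss in~\eqref{eq:prop2} matches that of a random state up to a factor of order $\sqrt{\ln N}$. We have not closed the gap between the exponents $1/3$ and $1/2$ in~\eqref{eq:maxmin}.

Several ideas in the proofs come from earlier work. Dembo, Montanari and Sen~\cite{DMS} found the Parisi value in the extremal bisections of sparse random graphs, and proposition~\ref{prop1} is an analogue for entanglement. The covariances of finitely many of our trace variables are an instance of real second-order freeness~\cite{MP}. To control exponentially many of them, we carry the interpolation method of~\cite{Cha,NPV} over to the orthogonal group. For proposition~\ref{prop2} we extend the entropy to fractional cuts and move along directions selected by its Hessian, in the spirit of Subag's algorithm for spherical spin glasses~\cite{Sub}. Since the state is arbitrary, all the randomness has to come from the choice of the cut.

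Section~\ref{sec:traces} expresses the entropy through traces and derives the identities they satisfy. Sections~\ref{sec:random} and~\ref{sec:all} treat random and arbitrary states, respectively. Appendix~\ref{app:A} proves the facts about $P(N,m)$, including~\eqref{eq:numbers}. Appendix~\ref{app:B} lists the standard inequalities that we use.

\section{Computation of extremal entropies}\label{sec:main}
Put $d=2N$ and $X=\imath\Omega$. Then $X$ is Hermitian, $X^2=1$ and $X^T=-X$. A vector in $\mathbb R^N$ is identified with the $d\times d$ diagonal matrix in which each entry is repeated twice. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms, so that $\|\cdot\|_2$ is the Frobenius norm.

\subsection{Determinant and trace identities}\label{sec:traces}
The $i$-th mode contributes $\ln2-\sum_{k\ge1}x_i^{2k}/(2k(2k-1))$ to~\eqref{eq:S}. Also $\det(1+uX_A)=\prod_i(1-u^2x_i^2)$. Hence
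\begin{equation}\label{eq:Su}
S(A)=m\ln2+\frac12\int_0^1\ln\det(1+uX_A)\frac{\dd u}{u^2}.
\end{equation}
Let $\Pi_A$ be the coordinate projection onto $A$, so that $D_A=(1+\rho)\Pi_A-\rho$. For $0<t<1$, factor $1-t\rho X$ out of $1+tXD_A$ and use $(1-t\rho X)^{-1}X=(X+t\rho)/(1-t^2\rho^2)$. This gives
\[
\det(1+tXD_A)=(1-t^2\rho^2)^{n-m}(1+\rho t^2)^{2m}\det(1+uX_A),\qquad \frac1u=\frac{1-f}t+ft .
\]
The map $t\mapsto u$ is an increasing bijection of $(0,1)$, and $u\ge t$. Changing variables in~\eqref{eq:Su} yields
\begin{equation}\label{eq:St}
S(A)=s_{m,n}+\frac12\int_0^1\left(\frac{1-f}{t^2}-f\right)\ln\det(1+tXD_A)\dd t ,
\end{equation}
where $s_{m,n}$ depends only on the dimensions. For $m=n$,
\begin{equation}\label{eq:snn}
s_{n,n}=\frac N2\ln2-\frac N4\int_0^1(t^{-2}-1)\ln(1+t^2)\dd t=N\left(\ln2-\frac12\right).
\end{equation}
Define $T_p(A)=\tr(XD_A)^p$. Transposition shows that $T_p=0$ for odd $p$, and $T_p$ is real for even $p$. Expanding the logarithm in~\eqref{eq:St} gives the exact formula
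\begin{equation}\label{eq:ST}
S(A)=s_{m,n}-\sum_{p=2,4,\dots}\gamma_pT_p(A).
\end{equation}

Now let $X$ be Haar-random. Let $E$ run over the matrices $e_ae_b^T-e_be_a^T$ with $a<b$, and let $\partial_E$ be the derivative along $U\mapsto e^{sE}U$. Thus $\partial_EX=[E,X]$. Write
\[
\nabla F\cdot\nabla F'=\sum_E\partial_EF\,\partial_EF',\qquad L=\sum_E\partial_E^2 .
\]
Lipschitz constants refer to the metric in which the $\partial_E$ are orthonormal. Invariance of the Haar measure gives
\begin{equation}\label{eq:ibp}
\E[F'LF]=-\E[\nabla F\cdot\nabla F'].
\end{equation}
For any matrices $B$ and $B'$, a direct computation gives
\begin{equation}\label{eq:EE}
\sum_EEBE=B^T-\tr B,\qquad \sum_E\tr(EB)\tr(EB')=\tr(B^TB')-\tr(BB').
\end{equation}
We also have $\sum_E|\tr(EB)|^2\le2\|B\|_2^2$.

A \emph{word} of length $k\ge1$ is a trace $W=\tr(XD_1XD_2\cdots XD_k)$, where the $D_j$ are deterministic real diagonal matrices of trace zero. A \emph{bounded combination} is a linear combination with a bounded number of terms and bounded coefficients. In the next lemma, the constants depend only on the lengths and on a bound for the norms $\|D_j\|$.

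\begin{lemma}\label{lem:words}
\begin{enumerate}
\item[(i)] A word of length $k$ satisfies $LW=-2kdW+Q+O(d)$, where $Q$ is a bounded combination of products of two shorter words.
\item[(ii)] For any family of $O(4^N)$ words, $\E\max|W|^2=O(N)$. Each word has $\E W=O(1)$.
\item[(iii)] For even $p$ and $p'$,
\[
\nabla T_p(A)\cdot\nabla T_{p'}(B)=4p^2d\,R(A,B)^p\,\delta_{pp'}+\text{a bounded combination of words}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First consider $M=D_1XD_2\cdots XD_j$. We claim that $\tr M$ is a bounded combination of words of length less than $j$. For $j=1$ it is zero. For $j\ge2$, write $D_jD_1=\alpha+D'$ with $\alpha$ a scalar and $\tr D'=0$. The term with $D'$ is a word of length $j-1$. The other term is $\alpha\tr X=0$ if $j=2$. If $j\ge3$, it is $\alpha\tr(D_2X\cdots XD_{j-1})$, because $X^2=1$. The claim follows by induction.

(i) By~\eqref{eq:EE}, $LX=-2(d-2)X$. The terms of $LW$ in which both derivatives act on the same factor therefore add up to $-2kdW+O(d)$. For two distinct factors, write $W=\tr(XMXM')$ with $M$ and $M'$ of the form above. Then~\eqref{eq:EE} gives
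\[
\sum_E\tr\big([E,X]M[E,X]M'\big)=2\tr M\tr M'-2\tr(XM)\tr(XM')+O(d).
\]
The error consists of four traces of matrices of bounded norm. The claim now gives (i).

(ii) Every word has $|\nabla W|=O(\sqrt d)$. By~\eqref{eq:B1}, applied to real and imaginary parts, $W-\E W$ has Gaussian tails on a bounded scale. Since $\E LW=0$, part (i) and induction on the length give $\E W=O(1)$. A union bound gives the estimate for the maximum.

(iii) For even $p$ we have $\partial_ET_p(A)=p\tr\big(E((XD_A)^p-(D_AX)^p)\big)$, and $(D_AX)^p$ is the transpose of $(XD_A)^p$. Hence~\eqref{eq:EE} gives
\[
\nabla T_p(A)\cdot\nabla T_{p'}(B)=4pp'\Big(\tr\big((XD_A)^p(D_BX)^{p'}\big)-\tr\big((XD_A)^p(XD_B)^{p'}\big)\Big).
\]
The second trace is a word. In the first, write the middle product as $D_AD_B=R(A,B)+D'$ with $\tr D'=0$. After the two outer factors $X$ cancel, the term with $D'$ has the form $\tr M$. The other term is $R(A,B)$ times the same trace with both exponents lowered by one. Iteration ends with $R(A,B)^pd$ if $p=p'$, and with a multiple of a word otherwise.
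\end{proof}

\subsection{Extremal entropies of random states}\label{sec:random}
We first replace~\eqref{eq:ST} by a finite sum, uniformly over the cuts.

\begin{lemma}\label{lem:approx}
For every $\delta>0$ there is a $K$, independent of $m$ and $N$, with the following property. There are coefficients $0\le\tilde\gamma_p\le\gamma_p$, vanishing for $p>K$, such that $\sum_p2p(\gamma_p^2-\tilde\gamma_p^2)\le\delta$ and such that $S(A)+\mathcal H(A)$ is $\delta\sqrt d$-Lipschitz for each $A$, where
\[
\mathcal H(A)=\sum_{p=2,4,\dots}\tilde\gamma_pT_p(A).
\]
\end{lemma}

\begin{proof}
Split the integral~\eqref{eq:St} at $t_0\in(1/2,1)$. Up to a constant, the part above $t_0$ is the part of~\eqref{eq:Su} above $u(t_0)\ge t_0$. Let $F_u=\ln\det(1+uX_A)$, and let $M$ be $(1+uX_A)^{-1}$ extended by zero. Then $\partial_EF_u=u\tr(E[X,M])$. Since $M$ commutes with $X_A$ and $X^2=1$,
\[
\|[X,M]\|_2^2=2\tr\frac{1-X_A^2}{(1+uX_A)^2}\le\frac{2d}{1-u^2}.
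\]
Thus $|\nabla F_u|\le2\sqrt{d/(1-u^2)}$. This is integrable at $u=1$, so the part above $t_0$ is $\frac12\delta\sqrt d$-Lipschitz when $t_0$ is close to $1$.

The part below $t_0$ equals $-\sum_p\tilde\gamma_pT_p(A)$, with
\[
\tilde\gamma_p=\frac1{2p}\int_0^{t_0}\big((1-f)t^{p-2}-ft^p\big)\dd t\le\min(\gamma_p,t_0^{p-1}).
\]
As $t_0\to1$, each $\tilde\gamma_p$ tends to $\gamma_p$ uniformly in $f$. Also $p\gamma_p^2=O(p^{-3})$ and $|\nabla T_p|\le3p\sqrt d$. We first choose $t_0$, and then discard the terms with $p>K$ for a large $K$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop1}]
Fix $\delta$, and take $\mathcal H$ from lemma~\ref{lem:approx}. Put
\[
\tilde\xi(q)=\sum_p2p\tilde\gamma_p^2q^p,\qquad \mathcal F(A)=\sum_p\frac{\tilde\gamma_p}{2pd}T_p(A).
\]
Lemma~\ref{lem:words} gives
\begin{align}
\mathcal H(A)&=-L\mathcal F(A)+e(A), &\E\max_A|e(A)|&=O(1),\label{eq:stein1}\\
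\nabla\mathcal F(A)\cdot\nabla\mathcal H(B)&=\tilde\xi(R(A,B))+e(A,B), &\E\max_{A,B}|e(A,B)|&=O(N^{-1/2}),\label{eq:stein2}
\end{align}
with constants depending on $\delta$.

Let $\tilde{\mathcal G}$ be an independent centered Gaussian process with covariance $\tilde\xi(R(A,B))$. For $\beta>0$, let $\Theta(z)=\beta^{-1}\ln\sum_Ae^{\beta z_A}$. Its first derivatives are nonnegative and sum to one. Moreover
\[
\sum_{A,B}|\partial_A\partial_B\Theta|\le2\beta,\qquad 0\le\Theta(z)-\max_Az_A\le N/\beta .
\]
Set $\chi(s)=\E\,\Theta(\sqrt s\,\mathcal H+\sqrt{1-s}\,\tilde{\mathcal G})$. To compute $\chi'$, use Gaussian integration by parts for $\tilde{\mathcal G}$, and use \eqref{eq:stein1}, \eqref{eq:ibp} and~\eqref{eq:stein2} for $\mathcal H$. The terms containing $\tilde\xi$ cancel, leaving
\[
\chi'(s)=\frac12\sum_{A,B}\E[e(A,B)\,\partial_A\partial_B\Theta]+\frac1{2\sqrt s}\sum_A\E[e(A)\,\partial_A\Theta].
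\]
Therefore $|\chi(1)-\chi(0)|=O(\beta N^{-1/2}+1)$. The choice $\beta=N^{3/4}$ gives
\begin{equation}\label{eq:compare}
\E\max_A\mathcal H(A)=\E\max_A\tilde{\mathcal G}(A)+O(N^{1/4}).
\end{equation}
The same argument applies to $-\mathcal H$.

It remains to undo the truncation. By~\eqref{eq:B1} and a union bound, the expected maximum over $A$ of the deviation of $S(A)+\mathcal H(A)$ from its mean is $O(\delta\sqrt N)$. By~\eqref{eq:B2}, replacing $\tilde{\mathcal G}$ by $\mathcal G$ changes the expected maximum by $O(\sqrt{\delta N})$. Both constants are absolute. Also $\E\mathcal H(A)=O(1)$ by lemma~\ref{lem:words}. Letting $N\to\infty$ and then $\delta\to0$, we find that both ratios in~\eqref{eq:prop1} have expectation $P(N,m)+o(1)$.

By lemma~\ref{lem:approx} with $\delta=1$, each $S(A)$ is $O(\sqrt d)$-Lipschitz, and so are the minimum and the maximum over $A$. Their variances are therefore bounded, by~\eqref{eq:B1}. Appendix~\ref{app:A} shows that $P(N,m)$ has a positive limit and identifies it for $f_*=1/2$. This completes the proof.
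\end{proof}

\subsection{Weak cuts of arbitrary states}\label{sec:all}
In this section $X$ is deterministic and $N$ is large and even. All constants are absolute, and $c>0$ may change from line to line. For a $d\times d$ matrix $G$, the symbol $G_{ij}$ denotes the $2\times2$ block of the modes $i$ and $j$. Put $h_{ij}=\|X_{ij}\|_2^2$. Each row of $h$ sums to $2$.

For $z\in[-1,1]^N$, define
\[
\Psi(z)=-\frac14\int_0^{1-1/N}(t^{-2}-1)\ln|\det(X+tz)|\dd t .
\]
The integral converges at zero because $\tr(Xz)=0$, and $\Psi(0)=0$. Note that $|\det(X+tz)|=|\det(1+tXz)|$, and that the logarithm is at most $d\ln\frac1{1-t}$ in absolute value. So \eqref{eq:St} and~\eqref{eq:snn} give, for $|A|=N/2$,
\begin{equation}\label{eq:SPsi}
S(A)=N(\ln2-1/2)-\Psi(D_A)+O(1).
\end{equation}
With the Hermitian matrix $G=(X+tz)^{-1}$, the Hessian of $\Psi$ is the $N\times N$ matrix
\begin{equation}\label{eq:hess}
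H_{ij}(z)=\frac14\int_0^{1-1/N}(1-t^2)\,\|G_{ij}\|_2^2\dd t\ \ge0 .
\end{equation}
In particular, $\Psi$ is convex along every direction with nonnegative entries. We have $\sum_j\|G_{ij}\|_2^2\le2(1-t\|z\|)^{-2}$. Hence the row sums of $H$ are at most $\ln N$ on the whole cube, and at most $2$ on $[-1/2,1/2]^N$.

Let $\Delta$ be the maximum of $\Psi$ on the slice $\{z\in[-1,1]^N:\sum_jz_j=0\}$. The next lemma shows that it suffices to bound $\Delta$ from below.

\begin{lemma}\label{lem:round}
$\max_{|A|=N/2}\Psi(D_A)\ge\Delta-2\ln N\,\ln(N+1)$.
\end{lemma}

\begin{proof}
Let $V(z)=\sum_j(1-z_j^2)$, and let $z$ maximize $\Psi-2\ln N\,\ln(1+V)$ on the slice. Since $0\le V\le N$, it suffices to show that $z$ is a sign vector. Let $I=\{j:|z_j|<1\}$ have $k$ elements. As $N$ is even, $k\ne1$.

Suppose that $k\ge2$. Take the Laplacian in the $(k-1)$-dimensional space of vectors supported on $I$ with sum zero. The Laplacian of $\Psi$ is
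\[
\sum_{i\in I}H_{ii}-\frac1k\sum_{i,j\in I}H_{ij}\ge-\ln N .
\]
That of $\ln(1+V)$ is at most $-2(k-1)/(1+V)\le-2/3$. The maximized function then has a positive Laplacian at $z$, which is impossible.
\end{proof}

For $y\in[-1/4,1/4]^N$ with average entry $\bar y$, put $y^\circ=y-\bar y\one$. This point lies in the slice and in $[-1/2,1/2]^N$. Centering a random point costs little.

\begin{lemma}\label{lem:center}
Let $y\in[-1/4,1/4]^N$ be random with mean zero. Suppose that its coordinates split into independent groups of size at most two. Then $\E\Psi(y^\circ)\ge\E\Psi(y)-O(1)$.
\end{lemma}

\begin{proof}
Let $b=\sum_j\partial_j\Psi$. Convexity along $\one$ gives $\Psi(y^\circ)\ge\Psi(y)-\bar y\,b(y)$. The partial derivatives of $b$ are the row sums of $H$, so $\mathbb V[b(y)]=O(N)$ by the Efron--Stein inequality. Since $\E\bar y=0$ and $\mathbb V[\bar y]=O(1/N)$, we obtain $\E[\bar y\,b(y)]=O(1)$.
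\end{proof}

We now treat two cases. In the first, many disjoint pairs of modes are strongly correlated, and we keep each pair on one side of the cut.

\begin{lemma}\label{lem:large}
Let $\mathcal I$ be a family of disjoint sets of one or two modes, and put $a=\sum_{I\in\mathcal I}\|X_I\|_2^2$. Then $\Delta\ge ca-O(1)$.
\end{lemma}

\begin{proof}
Let $\sigma=\sum_I\epsilon_I\Pi_I$, with independent uniform signs $\epsilon_I$. For $0\le r\le1/4$ and Hermitian $B$ with $\|B\|\le1/4$, define
\[
\psi(r,B)=\ln|\det(X+B)|-\E\ln|\det(X+B+r\sigma)|,\qquad\psi(r)=\psi(r,0).
\]
All the matrices involved have inverses of norm at most $2$. At an invertible Hermitian matrix $M$, the second derivative of $\ln|\det M|$ along $\Pi_I$ is $-\|(M^{-1})_I\|_2^2\le0$. Jensen's inequality, applied to one sign at a time, gives $\psi(r,B)\ge0$. With $G=(X+r\sigma)^{-1}$, Taylor's formula in $B$ then gives
\[
0\le\psi(r)+\tr\big(B(X-\E G)\big)+4\|B\|_2^2 .
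\]
The choice $B=-(X-\E G)/8$ is allowed, since $\|X-G\|\le1/3$. It yields
\begin{equation}\label{eq:EG}
\|X-\E G\|_2^2\le16\,\psi(r).
\end{equation}

Next, $\psi'(r)=-\sum_I\E[\epsilon_I\tr G_I]$. Let $\Gamma$ be the value of $G_I$ when $\epsilon_I$ is replaced by zero. Then $G_I=\Gamma(1+r\epsilon_I\Gamma)^{-1}$ and $r\|\Gamma\|\le1/3$. The average of $-\epsilon_I\tr G_I$ over $\epsilon_I$ is
\[
r\tr\frac{\Gamma^2}{1-r^2\Gamma^2}\ge r\|\Gamma\|_2^2\ge\frac49r\|G_I\|_2^2 .
\]
So $\psi$ is nondecreasing, and~\eqref{eq:EG} gives
\[
\psi'(r)\ge\frac49r\sum_I\|\E G_I\|_2^2\ge\frac29r\big(a-32\psi(r)\big).
\]
Integrating, we get $\psi(r)\ge r^2(a-32\psi(r))/9$, and hence $\psi(r)\ge r^2a/11$. Therefore
\[
\E\Psi(\sigma/4)=\frac14\int_0^{1-1/N}(t^{-2}-1)\,\psi(t/4)\dd t\ge ca .
\]
Lemma~\ref{lem:center} finishes the proof.
\end{proof}

In the second case, the correlations are small outside a few modes. Precisely, assume that there are a set of modes $J$ and a number $0<\theta\le N^{-2/3}$ with
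\begin{equation}\label{eq:J}
|J|\ge\tfrac{11}{12}N,\qquad h_{ij}\le\theta\quad\text{for all }i,j\in J .
\end{equation}
Let $g\in\mathbb R^N$ have independent standard Gaussian entries on $J$ and zeros elsewhere. Define
\[
Y=XgX,\qquad W=XgXgX,\qquad Q_{ij}=\|Y_{ij}\|_2^2+2\tr(X_{ij}W_{ji}).
\]
The matrix $Y$ is real, while $X$ and $W$ are purely imaginary. Up to a positive factor, $Q$ is the quadratic Taylor term of the Hessian at zero in the direction $g$. We construct a matrix that is correlated with $Q$ and has both small entries and a small norm.

\begin{lemma}\label{lem:test}
Under~\eqref{eq:J}, there is a real symmetric $N\times N$ matrix $Z=Z(g)$ with zero diagonal, $\E Z=0$ and $|Z_{ij}|\le N^{-1/2}$, such that
\[
\E\sum_{i,j}Z_{ij}Q_{ij}\ge c\sqrt N,\qquad \E\|Z\|\le\Lambda_0:=\pi\sqrt{N\theta\ln(2N)} .
\]
\end{lemma}

\begin{proof}
Let $v_{ij}=\E\|Y_{ij}\|_2^2=\sum_{l\in J}\|X_{il}X_{lj}\|_2^2$. Call $(i,j)$ \emph{active} if $i$ and $j$ are distinct elements of $J$ and $v_{ij}\ge1/(2N)$.

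Because $X^2=1$, the sum of $\|X_{il}X_{lj}\|_2^2$ over any two of the three indices is $2$. The total over all triples is thus $2N$. Triples not contained in $J$ contribute at most $N/2$. Triples in $J$ with $i=j$ contribute at most $2\theta N\le N/2$. Pairs with $v_{ij}<1/(2N)$ contribute at most $N/2$. Hence
\begin{equation}\label{eq:active}
\sum_{(i,j)\text{ active}}v_{ij}\ge N/2 .
\end{equation}
For active pairs set
\[
Z_{ij}=N^{-1/2}\left(\E e^{-\|Y_{ij}\|_2^2/v_{ij}}-e^{-\|Y_{ij}\|_2^2/v_{ij}}\right),
\]
and set $Z_{ij}=0$ otherwise.

\emph{The first term of $Q$.} The block $Y_{ij}/\sqrt{v_{ij}}$ is a centered Gaussian vector in $\mathbb R^4$. The eigenvalues $\lambda_1,\dots,\lambda_4$ of its covariance sum to one. A Gaussian integral gives
\[
\E\big[Z_{ij}\|Y_{ij}\|_2^2\big]=\frac{v_{ij}}{\sqrt N}\prod_\alpha(1+2\lambda_\alpha)^{-1/2}\sum_\alpha\frac{2\lambda_\alpha^2}{1+2\lambda_\alpha}\ge\frac{v_{ij}}{6e\sqrt N}.
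\]
By~\eqref{eq:active}, these terms add up to at least $\sqrt N/(12e)$.

\emph{The second term of $Q$.} Fix an active pair. Write the four entries of $Y_{ij}/\sqrt{v_{ij}}$ as $w^\alpha\cdot g$, where each $w^\alpha$ is supported on $J$ and has Euclidean length at most one. Since $\E Z_{ij}=0$, Gaussian integration by parts gives
\[
\E[Z_{ij}g_kg_l]=\E[\partial_k\partial_lZ_{ij}]=N^{-1/2}\sum_{\alpha,\beta}b_{\alpha\beta}w_k^\alpha w_l^\beta,\qquad b_{\alpha\beta}=O(1).
\]
By~\eqref{eq:J} and $\|X\|=1$,
\[
\Big\|\sum_{k,l}w_k^\alpha w_l^\beta X_{jk}X_{kl}X_{li}\Big\|_2\le\Big(\sum_k(w_k^\alpha)^2h_{jk}\Big)^{1/2}\Big(\sum_l(w_l^\beta)^2h_{li}\Big)^{1/2}\le\theta .
\]
So $\|\E[Z_{ij}W_{ji}]\|_2=O(\theta N^{-1/2})$. Since $\sum_{i,j}\sqrt{h_{ij}}\le N\sqrt{2N}$, the total contribution is $O(N\theta)=O(N^{1/3})$. This proves the first inequality.

\emph{The norm.} For $l\in J$ we have $\partial_lZ_{ij}=\tr(B_{ij}^TX_{il}X_{lj})$, where
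\[
B_{ij}=\frac{2Y_{ij}}{v_{ij}\sqrt N}\,e^{-\|Y_{ij}\|_2^2/v_{ij}}
\]
for active pairs and $B_{ij}=0$ otherwise. Since $2se^{-s^2}\le1$, we have $\|B_{ij}\|_2^2\le1/(Nv_{ij})\le2$ for active pairs. Let $x\in\mathbb R^N$ be a unit vector, and let $M_i$ be the $d\times2$ matrix whose $j$-th block is $x_jB_{ij}^T$. The $i$-th entry of $(\partial_lZ)x$ vanishes for $i\notin J$. For $i\in J$ it equals $\tr(X_{il}(XM_i)_l)$. Therefore
\[
\sum_{l\in J}|(\partial_lZ)x|^2\le\theta\sum_{i\in J}\|XM_i\|_2^2\le2N\theta .
\]
Thus $\|\sum_l(\partial_lZ)^2\|\le2N\theta$ for every $g$, and~\eqref{eq:B3} gives the bound on $\E\|Z\|$.
\end{proof}

We next use $Z$ to correlate the coordinates of a small random step. The bound on the norm of $Z$ limits the strength of the correlations. The bound on its entries ensures that the gain persists as the point moves.

\begin{lemma}\label{lem:small}
Under~\eqref{eq:J}, $\Delta\ge c(\theta\ln N)^{-1/2}-O(1)$.
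\end{lemma}

\begin{proof}
Let $r\in(0,1)$ be a small constant, chosen at the end, and assume $N\ge r^{-6}$. The implied constants below do not depend on $r$. Put $\Lambda=\Lambda_0/r^3$. Let $\hat Z=Z/\Lambda$ if $\|Z\|\le\Lambda$, and $\hat Z=0$ otherwise. The second event has probability at most $r^3$.

Given $g$, let $g^s$ be a centered Gaussian vector with covariance $1+s\hat Z$, for $0\le s\le1$. Each of its coordinates is standard. Apply $\varphi(x)=\frac18\sin8x$ coordinatewise, and define
\[
y^s=\varphi(rg)+\varphi(r^3g^s),\qquad z=(y^s)^\circ,\qquad F(s)=\E\Psi(z).
\]
Then $F(1)\le\Delta$. The coordinates of $y^0$ are independent and have mean zero. Convexity in each coordinate gives $\E\Psi(y^0)\ge0$, so $F(0)\ge-O(1)$ by lemma~\ref{lem:center}.

Let $\Pi=1-\one\one^T/N$ and $\varphi_i'=\cos(8r^3g_i^s)$. Differentiating in the covariance, conditionally on $g$, gives
\[
F'(s)=\frac{r^6}2\,\E\sum_{i\ne j}\hat Z_{ij}\varphi_i'\varphi_j'\,\big(\Pi H(z)\Pi\big)_{ij}.
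\]
The matrix $\Pi H\Pi-H$ has rank at most two and bounded norm, while $(\hat Z_{ij}\varphi_i'\varphi_j')$ has norm at most one. Removing $\Pi$ therefore costs $O(1)$. We also have
\[
\sum_j|Z_{ij}|H_{ij}\le2N^{-1/2},\qquad|1-\varphi_i'\varphi_j'|\le32r^6\big((g_i^s)^2+(g_j^s)^2\big).
\]
These bounds allow us to remove the factors $\varphi'$ and the restriction $\|Z\|\le\Lambda$:
\begin{equation}\label{eq:Fprime}
F'(s)\ge\frac{r^6}{2\Lambda}\left(\E\sum_{i,j}Z_{ij}H_{ij}(z)-O(r^3\sqrt N)\right)-O(1).
\end{equation}

To evaluate the sum, expand
\[
G=(X+tz)^{-1}=X-tXzX+t^2XzXzX-t^3XzXzXzG .
\]
We have $|\varphi(x)|\le|x|$ and $\varphi(x)=x+O(|x|^3)$. The average entry of $\varphi(rg)$ has sixth moment $O(N^{-3})$. It follows that, for $p\le6$,
\[
\E\|z-rg\|_p^p=O(r^{3p}N),\qquad\E\|z\|_p^p=O(r^pN).
\]
Let $\tilde G=X-t\,rY+t^2r^2W$. H\"older's inequality for Schatten norms gives $\E\|G-\tilde G\|_2^2=O(r^6N)$, uniformly in $s$ and $t$. By the Cauchy--Schwarz inequality,
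\[
\E\sum_{i,j}\big|\|G_{ij}\|_2^2-\|\tilde G_{ij}\|_2^2\big|=O(r^3N).
\]
Separating real and imaginary parts gives
\[
\|\tilde G_{ij}\|_2^2=h_{ij}+t^2r^2Q_{ij}+t^4r^4\|W_{ij}\|_2^2,
\]
and $\E\|W\|_2^2=O(N)$. Insert this into~\eqref{eq:hess}. The term $h_{ij}$ drops out because $\E Z=0$, and the errors are controlled by $|Z_{ij}|\le N^{-1/2}$. Lemma~\ref{lem:test} then gives
\[
\E\sum_{i,j}Z_{ij}H_{ij}(z)\ge\big(cr^2-O(r^3)\big)\sqrt N .
\]
Fix $r$ so small that the term $cr^2$ dominates, here and in~\eqref{eq:Fprime}. With a new constant $c$, we get $F'(s)\ge c\sqrt N/\Lambda_0-O(1)$. Integration over $s$ proves the lemma.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop2}]
Let $\theta_0=N^{-2/3}(\ln N)^{-1/3}$, so that
\[
N\theta_0=(\theta_0\ln N)^{-1/2}=(N/\ln N)^{1/3}.
\]
Choose a maximal family of disjoint sets $\{i,j\}$ with $h_{ij}>\theta_0$, where $i=j$ is allowed. If it has at least $N/24$ members, apply lemma~\ref{lem:large}. Otherwise the uncovered modes form a set $J$ satisfying~\eqref{eq:J} with $\theta=\theta_0$, and lemma~\ref{lem:small} applies. In both cases $\Delta\ge c(N/\ln N)^{1/3}$.

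If $4\omega^2\le\theta_0$, then~\eqref{eq:J} also holds with $\theta=4\omega^2$ and $J$ the set of all modes. This gives $\Delta\ge c/(\omega\sqrt{\ln N})$. If $4\omega^2>\theta_0$, the same inequality follows from the first bound. Lemma~\ref{lem:round} and~\eqref{eq:SPsi} now give~\eqref{eq:prop2}, since the loss $O(\ln^2N)$ is negligible.
\end{proof}

\section{Conclusion}
The extremal entropies of a Haar-random fermionic Gaussian state are governed by a mixed $p$-spin glass. For equal subsystems, the variance and the capacity computed in~\cite{HW} fix the value and the slope of its covariance function at full overlap. The whole function enters the Parisi formula for the weakest cut. Weak equal bipartitions also exist in every pure Gaussian state with a large even number of modes, at a polynomial distance below the Page value. It remains open whether that distance is always at least of order $\sqrt N$, and whether a structured state can improve on the constant $P(1/2)$.

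\appendix
\numberwithin{equation}{section}

\section{Ground state energy of the Gaussian model}\label{app:A}
\emph{Continuity.} Suppose that $N\le N'\le(1+\delta)N$ and $|m-m'|\le\delta N$. Index the two Gaussian processes by the pairs $(A,A')$ with $|A\triangle A'|\le3\delta N$. Every $A$ and every $A'$ occurs in such a pair, and corresponding overlaps differ by $O(\delta)$. The function $\xi_f(q)$ is uniformly continuous on $[0,1/2]\times[-1,1]$. By~\eqref{eq:B2}, $|P(N,m)-P(N',m')|$ tends to zero with $\delta$, uniformly in the dimensions.

\emph{Existence of the limit.} We use the argument of Guerra and Toninelli~\cite{GT}. Let $m_1/N_1=m_2/N_2=f$, $N=N_1+N_2$ and $m=m_1+m_2$. Restrict $\sqrt N\mathcal G$ to sets with $m_1$ elements among the first $N_1$ modes. Compare it with the sum of independent processes $\sqrt{N_1}\mathcal G_1+\sqrt{N_2}\mathcal G_2$. The variances agree. Since $\xi_f$ is convex, the covariances satisfy
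\[
N\xi_f(R)\le N_1\xi_f(R_1)+N_2\xi_f(R_2).
\]
By the Sudakov--Fernique inequality, $NP(N,m)$ is superadditive. Since $P(N,m)$ is bounded, it converges along each fixed rational ratio. The continuity estimate extends this to every sequence with $m/N\to f_*$, and the limit depends only on $f_*$.

The limit is positive. A random choice gives $e^{cN}$ sets with pairwise overlaps $|R|\le\rho/2$, where $c>0$ depends on $f_*$. The increments of $\mathcal G$ between them have variance at least $2(\xi_f(\rho)-\xi_f(\rho/2))$, so Sudakov's lower bound applies.

\emph{Equal subsystems.} For $f=1/2$, the vectors $D_A$ are the sign vectors with sum zero. Extend $\mathcal G$ to $\{\pm1\}^N$ with the same covariance function. Its law is invariant under sign changes of the coordinates. A maximizer, with ties broken at random, is therefore uniformly distributed. With probability tending to one, it is within $N^{2/3}$ flips of a vector with sum zero. The pair comparison above shows that allowing such vectors changes the expected maximum by $o(\sqrt N)$. All these maxima have second moment $O(N)$, so removing the constraint entirely also changes the expectation by $o(\sqrt N)$.

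We now use the theorem of Auffinger and Chen~\cite{AC}, which builds on Talagrand's proof of the Parisi formula~\cite{Tal}. If a centered Gaussian process on $\{\pm1\}^N$ has covariance $N\xi(\sigma\cdot\sigma'/N)$, with $\xi$ a polynomial as in~\eqref{eq:parisi}, then its expected maximum divided by $N$ tends to $\mathcal P(\xi)$. Together with~\eqref{eq:B2}, this gives
\[
\big|P(1/2)-\mathcal P(\xi^{(K)})\big|\le2\sqrt{\xi_{1/2}(1)-\xi^{(K)}(1)}\ \longrightarrow\ 0 .
\]

Finally, dropping the independent terms with $p\ge4$ can only lower the expected maximum. Since $P_{\mathrm{SK}}=\mathcal P(q^2/2)$, this is the lower bound in~\eqref{eq:numbers}. For the upper bound, convexity gives $\xi_{1/2}(1)-\xi_{1/2}(q)\le\xi_{1/2}'(1)(1-q)$. Comparison with the linear process $(\xi_{1/2}'(1)/N)^{1/2}\sum_jg_j\sigma_j$ gives $P(1/2)\le(2\xi_{1/2}'(1)/\pi)^{1/2}$, and $\xi_{1/2}'(1)=(\pi^2-8)/32$.

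\section{List of inequalities}\label{app:B}
Concentration on the orthogonal group~\cite{Mec}: if $d\ge3$ and $F:\mathrm{SO}(d)\to\mathbb R$ is $\ell\sqrt d$-Lipschitz, then, with an absolute constant $c>0$,
\begin{equation}\label{eq:B1}
\mathbb P\big(|F-\E F|>x\big)\le2e^{-cx^2/\ell^2}.
\end{equation}

Chatterjee's comparison~\cite{Cha}: if the covariances of two centered Gaussian vectors $\mathcal G,\mathcal G'\in\mathbb R^k$ differ by at most $\delta$ in every entry, then
\begin{equation}\label{eq:B2}
\big|\E\max_i\mathcal G_i-\E\max_i\mathcal G_i'\big|\le2\sqrt{\delta\ln k}.
\end{equation}

The Sudakov--Fernique inequality~\cite{LT}: if $\E(\mathcal G_i-\mathcal G_j)^2\le\E(\mathcal G_i'-\mathcal G_j')^2$ for all $i,j$, then $\E\max_i\mathcal G_i\le\E\max_i\mathcal G_i'$.

Sudakov's lower bound~\cite{LT}: if $\E(\mathcal G_i-\mathcal G_j)^2\ge\delta$ for all $i\ne j$, then $\E\max_i\mathcal G_i\ge c\sqrt{\delta\ln k}$.

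Let $Z(g)$ be a smooth real symmetric $N\times N$ matrix function of a standard Gaussian vector. Suppose that $\|\sum_l(\partial_lZ)^2\|\le v$ everywhere, and let $g'$ be an independent copy of $g$. The Maurey--Pisier inequality~\cite{Pis} and the bound for Gaussian matrix series~\cite{Tro} give, in this order,
\begin{equation}\label{eq:B3}
\E\|Z-\E Z\|\le\frac\pi2\,\E\Big\|\sum_lg_l'\,\partial_lZ(g)\Big\|\le\frac\pi2\sqrt{2v\ln(2N)} .
\end{equation}

\end{document}
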